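# Boosting rare states of Jackson networks using Fleming-Viot conditioning: the slowest node sets the gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleming-Viot particle systems explore rare states by sampling a Markov process conditioned to stay out of an absorption set. In an $M/M/1/K$ queue with load $\rho$, this raises the blocking probability from exponential order $\rho^K$ to $\rho^{K/2}$. We ask what becomes of the square root in a network. For any stable Jackson network of capacity $K$, absorbed when it holds fewer than $J=o(K)$ jobs, we give an explicit formula for the exponential order of the quasi-stationary probability of every state. The square root is never exceeded. For the blocking probability it is attained only if a most loaded node is also a slowest one, in a sense we make precise. One slow station can remove almost all of the gain, or direct it to the wrong blocking states. Absorbing on the most loaded node alone restores the square root. The proof also determines the essential spectral radius of every stable Jackson network.

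**Keywords:** Fleming-Viot, quasi-stationary distributions, Jackson networks, rare events, essential spectral radius

## 1. Introduction

In the control of stochastic networks, the costly events are often those that a simulation almost never produces. Mastropietro et al. (2022) address this with a Fleming-Viot (FV) particle system. They choose a set $\mathcal A$ of uninformative states and replace each particle that enters $\mathcal A$ by a copy of another particle. With many particles and in the long run, the system samples the quasi-stationary distribution $\nu$ instead of the stationary distribution $p$. They propose the gain of $\nu$ over $p$ on the rewarding states as a measure of performance.

Their example is the $M/M/1/K$ queue, where conditioning takes the square root of the blocking probability. The stationary distribution of a Jackson network is a product of single-queue distributions, so one might expect every load $\rho_j$ to be replaced by $\sqrt{\rho_j}$. In this paper we ask: **which rare states of a network does the conditioning boost, and by how much?**

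A network stays away from the empty state as long as one node stays busy, and the conditioning uses the node where this is cheapest. That cost depends on the speed of the node as well as on its load. For example, a single queue with service rate $1$ and $\rho=0.7$ has quasi-stationary blocking probability of order $0.837^K$. Now send one job in 280 to a second station with service rate $0.01$. This station has load $0.25$ and leaves the stationary order $0.7^K$ unchanged, but the quasi-stationary order falls to $0.706^K$.

In summary, for any number of nodes and any routing, we determine (i) the best exponential rate at which the network returns to a finite set, (ii) the exponential order of $\nu(x)/p(x)$ in every state, and (iii) an absorption set that recovers the square root when one node is the most loaded.

### Related work and contribution

Quasi-stationary distributions of one-dimensional random walks are classical (Seneta and Vere-Jones, 1966). Garcia et al. (2026) quantify the benefit of restarting from them, also in one dimension. We know of no previous formula for the quasi-stationary tails of a general Jackson network.

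The closest work concerns return times. Fayolle et al. (1993) proved exponential ergodicity using piecewise linear Lyapunov functions. Ignatiouk-Robert (2006) gave a variational formula for the essential spectral radius $r_e^*$, which is the best geometric rate of return to finite sets, and evaluated it for two nodes. Ignatiouk-Robert and Tibi (2012) proved $r_e^*\ge e^{-\gamma}$, with $\gamma$ as in (1) below, together with an upper bound that matches for particular classes of networks. As far as we know, equality in general was left open. It follows from Theorem 2.

We borrow several tools. Our exponential functions are those of Ignatiouk-Robert and Tibi, and similar changes of measure appear in Frater et al. (1991). Time reversal was applied to overflows by Anantharam et al. (1990). Lemma 11 is a version of the upper bound of Dupuis et al. (1991). Averaging two solutions to obtain a strict inequality is a device from weak KAM theory (Fathi and Siconolfi, 2005).

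The new step is in Lemmas 8 and 9. The earlier Lyapunov functions require that the exponential function attached to an empty node never be the largest one, and this fails for the parameters we need. We show that whenever it is the largest, its harmonic extension from the occupied nodes has the required drift.

Section 2 defines the model and Section 3 states the theorems. Section 4 applies them to two networks and Section 5 gives numerical values. The proofs are in the appendices.

## 2. Problem description

The network has $d$ single-server nodes. Jobs arrive at node $i$ at rate $\lambda_i\ge0$ and are served at rate $\mu_i>0$. They then move to node $j$ with probability $P_{ij}$, where $P_{ii}=0$, or leave with probability $P_{i0}$. We assume that every job eventually leaves, so that $G=\sum_{n\ge0}P^n$ is finite. The throughputs are $a=\lambda G$, and we assume that the loads $\rho_i=a_i/\mu_i$ lie in $(0,1)$.

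The state $X_t\in\mathbb N^d$ lists the queue lengths, $L$ is its generator, and $|\cdot|$ is the $\ell_1$ norm. Arrivals are blocked on $\mathcal C=\{|x|=K\}$, and $K=\infty$ means that there is no blocking. The stationary distribution on $\{|x|\le K\}$ is (Jackson, 1963)

$$p(x)\propto e^{-I(x)},\qquad I(x)=\sum_jx_j\log(1/\rho_j).$$

Except in Section 3.5 and Appendix D, the absorption set is $\mathcal A=\{|x|<J\}$ with $1\le J<K$. Its hitting time is $T$.

For finite $K$ the process is irreducible on $\mathcal A^c$ (see Appendix C). By Darroch and Seneta (1967), the law of $X_t$ given $T>t$ converges to the unique distribution $\nu$ on $\mathcal A^c$ that satisfies $\nu L=-\theta_K\nu$ there for some $\theta_K>0$. Started from $\nu$, the time $T$ is exponential with rate $\theta_K$. The stationary empirical distribution of the FV system converges to $\nu$ as the number of particles grows (Asselah et al., 2011).

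Our objective is the boost $\varphi(x)=\nu(x)/p(x)$ as $K\to\infty$, with the rates fixed. The threshold $J$ may depend on $K$.

## 3. Methodology

### 3.1 Time reversal

The reversed network has the same service rates and capacity, and

$$\lambda_i^*=a_iP_{i0},\qquad P^*_{ij}=a_jP_{ji}/a_i,\qquad P^*_{i0}=\lambda_i/a_i.$$

A star always refers to this network. It has the same throughputs, and $a_iG^*_{ij}=a_jG_{ji}$.

**Proposition 1** *Set $\varphi=0$ on $\mathcal A$. Then $L^*\varphi=-\theta_K\varphi$ on $\mathcal A^c$.*

**Proof** The rates satisfy $p(x)L^*(x,y)=p(y)L(y,x)$, as in Kelly (1979). Hence $L^*\varphi=(\nu L)/p$. ■

So $\varphi(x)$ measures how long the reversed network can take to drain from $x$.

### 3.2 The draining time

Let $h_{ji}=G_{ji}/G_{ii}$ be the probability that a job now at $j$ visits $i$, now or later. Its counterpart $h^*_{ji}$ is the probability that a job now at $j$ has already visited $i$. Define

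$$\gamma_i=\frac{(\sqrt{\mu_i}-\sqrt{a_i})^2}{G_{ii}},\qquad \gamma=\min_i\gamma_i. \tag{1}$$

We call node $i$ *slowest* if $\gamma_i=\gamma$. For $0\le\theta\le\gamma_i$, let $\zeta_i(\theta)$ be the solution in $[1,\rho_i^{-1/2}]$ of

$$(\zeta-1)(\mu_i/\zeta-a_i)=\theta G_{ii}. \tag{2}$$

It increases continuously from $1$ to $\rho_i^{-1/2}$. Both $\gamma_i$ and $\zeta_i$ are unchanged by reversal. For $\theta\le\gamma$ and $x\in\mathbb R_+^d$, set

$$z^i_j(\theta)=1+(\zeta_i(\theta)-1)h_{ji},\qquad B_\theta(x)=\max_i\sum_jx_j\log z^i_j(\theta). \tag{3}$$

**Theorem 2** *Let $K=\infty$.*

*(i) If $\theta>\gamma$, then $\mathbb E_xe^{\theta T}=\infty$ for every $J$ and every $x\notin\mathcal A$.*

*(ii) If $0<\theta<\gamma$ and $J$ is fixed and large enough, then $\mathbb E_xe^{\theta T}$ is finite for all $x$, and*

$$\log\mathbb E_xe^{\theta T}=B_\theta(x)+o(|x|)\qquad\text{as }|x|\to\infty.$$

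The best exponential rate of return to a finite set is therefore $\gamma$, and $r_e^*=e^{-\gamma}$ for every stable Jackson network.

To interpret (3), make all nodes except $i$ infinitely fast. What remains is an $M/M/1$ queue with rates $a_i/G_{ii}$ and $\mu_i/G_{ii}$. The $i$-th term of (3) is the logarithm of the exponential moment of its draining time. The theorem says that passing the backlog from node to node, even around cycles, does no better than the best of these $d$ single queues.

### 3.3 The boost of each state

**Theorem 3** *Let $K\to\infty$ with $J=o(K)$.*

*(i) We have $0<\liminf\theta_K\le\limsup\theta_K\le\gamma$. If $J\to\infty$, then $\theta_K\to\gamma$.*

*(ii) With $\theta=\min(\theta_K,\gamma)$, uniformly in $x\in\mathcal A^c$,*

$$\frac{\nu(x)}{p(x)}=e^{B^*_\theta(x)+o(K)}=e^{o(K)}\max_i\prod_j\Big(1+(\zeta_i(\theta)-1)h^*_{ji}\Big)^{x_j}. \tag{4}$$

When $J\to\infty$ we may take $\theta=\gamma$, and (4) is a closed formula in the parameters of the network. Appendix C proves both theorems.

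### 3.4 Performance measures

Define the *effective load* of node $j$ by

$$\hat\rho_j=\rho_j\max_i\big(1+(\zeta_i(\theta)-1)h^*_{ji}\big).$$

**Corollary 4** *In the setting of Theorem 3, $\nu(x)\le e^{o(K)}\prod_j\hat\rho_j^{\,x_j}$, with equality of exponential orders when a single node is occupied. Consequently $\nu(\mathcal C)=(\max_j\hat\rho_j)^Ke^{o(K)}$. Moreover,*

$$\rho_j<\hat\rho_j\le\rho_j+\sqrt{\theta/\gamma_j}\,\big(\sqrt{\rho_j}-\rho_j\big), \tag{5}$$

*and $\hat\rho_j=\sqrt{\rho_j}$ if and only if $\theta=\gamma_j$. When $J\to\infty$, we have $\nu(\mathcal C)=p(\mathcal C)^{1/2}e^{o(K)}$ if and only if some node is both most loaded and slowest.*

**Proof** A maximum of linear forms satisfies $B^*_\theta(x)\le\sum_jx_jB^*_\theta(e_j)$, with equality on the axes. The set $\mathcal C$ has polynomially many states. The bounds (5) follow from $\zeta_j>1$ and from Lemma 7 in Appendix A, applied to the reversed network. Finally, $\zeta_j(\gamma_j)=\rho_j^{-1/2}$. ■

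### 3.5 Choosing the absorption set

By Theorem 3, no threshold $J=o(K)$ on the total population overcomes a slow node. A threshold on a single queue does.

**Theorem 5** *Suppose that $\rho_j>\rho_k$ for all $k\ne j$, and take $\mathcal A=\{x_j<J\}$ with $1\le J=o(K)$. Then $\theta_K\to\gamma_j$ and, uniformly in $x\in\mathcal A^c$,*

$$\nu(Ke_j)=\rho_j^{K/2}e^{o(K)},\qquad \nu(x)\le e^{o(K)}\prod_k\big(\rho_k/\sqrt{\rho_j}\big)^{x_k}.$$

*In particular $\nu(\mathcal C)=p(\mathcal C)^{1/2}e^{o(K)}$, whatever the speeds of the other nodes.*

Appendix D contains the proof.

**Remark 6** *For $d\ge2$ this absorption set meets $\mathcal C$, but the intersection carries an exponentially small fraction of $p(\mathcal C)$. Given blocking, $x/K$ concentrates at $e_j$ under both $p$ and $\nu$.*

## 4. Application to queuing systems

We take $\mathcal A=\{|x|<J\}$ with $J\to\infty$ and $J=o(K)$, and write $\zeta_i=\zeta_i(\gamma)$.

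### 4.1 Queues in tandem

Jobs arrive at rate $\lambda$ and visit nodes $1,\dots,d$ in order. Then $\gamma_i=(\sqrt{\mu_i}-\sqrt\lambda)^2$ and $h^*_{ji}=\mathbf 1_{i\le j}$, so

$$\frac{\nu(x)}{p(x)}=e^{o(K)}\max_i\zeta_i^{\,x_i+\dots+x_d},\qquad\hat\rho_j=\rho_j\max_{i\le j}\zeta_i.$$

The slowest nodes are the most loaded ones, and the blocking probability gains the full square root. Every node downstream of a bottleneck has its load multiplied by the same factor as the bottleneck.

### 4.2 A queue with a side station

Jobs arrive at node 1, and a fraction $q$ of them then visit node 2 before leaving. If $\gamma_2<\gamma_1$, then

$$\hat\rho_1=\rho_1\zeta_1(\gamma_2),\qquad\hat\rho_2=\sqrt{\rho_2}.$$

Multiplying $q$ and $\mu_2$ by a common factor leaves $p$ unchanged. As this factor tends to zero, so does $\gamma_2$, and $\hat\rho_1\to\rho_1$. The boost of node 1 disappears.

If $\rho_2<\rho_1$ and $\hat\rho_1<\sqrt{\rho_2}$, the conditioning also changes how blocking occurs. Given $\mathcal C$, almost all jobs are at node 1 under $p$, and almost all are at node 2 under $\nu$. Typical blocking states under $\nu$ then account for an exponentially small part of the true blocking probability.

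## 5. Results

The table evaluates Section 4.2 at $\lambda_1=0.7$ and $\mu_1=1$, the values used by Mastropietro et al. (2022). The entries are computed from the formulas and omit subexponential factors.

| Side station | $\rho_2$ | $\gamma$ | $\hat\rho_1$ | $\hat\rho_2$ | $(\hat\rho_1/\rho_1)^{40}$ | Node that fills under $\nu$ |
|---|---|---|---|---|---|---|
| none | – | 0.0267 | 0.837 | – | 1253 | 1 |
| $q=1/280$, $\mu_2=0.01$ | 0.25 | 0.0025 | 0.706 | 0.5 | 1.41 | 1 |
| $q=2/35$, $\mu_2=0.0625$ | 0.64 | 0.0025 | 0.706 | 0.8 | 1.41 | 2 |

In all three cases, stationary blocking has order $0.7^K$ and is caused by node 1. With the absorption set $\{x_1<J\}$ of Theorem 5, quasi-stationary blocking has order $0.837^K$ and is caused by node 1 in all three cases as well.

## 6. Conclusions and future work

When absorption is defined by the total population, the slowest node limits the absorption rate, and this rate determines the boost of every state through (4). The square root seen in a single queue is the largest possible gain. It can be recovered by absorbing on the most loaded node.

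Our results concern exponential orders and the limit of infinitely many particles. We leave open the subexponential factors, the number of particles needed to realise the boost in a network, and thresholds $J$ proportional to $K$, which Mastropietro et al. use in their experiments.

## Appendix A. Tilted networks

The lemmas below hold for every network satisfying the assumptions of Section 2, including the reversed one. Logarithms, powers and products of vectors are taken coordinatewise.

Let $e_0=0$, and let $r_{ij}$ be the rate of the jump $e_j-e_i$. Thus $r_{0j}=\lambda_j$, and $r_{ij}=\mu_iP_{ij}$ for $i\ge1$, $j\ge0$. Put $\Lambda=\sum r_{ij}$. For $z\in(0,\infty)^d$ and $b\in[0,1]^d$, with the convention $z_0=b_0=1$, define

$$f_z(x)=\prod_jz_j^{x_j},\qquad H(z,b)=\sum_{i,j}b_ir_{ij}\Big(\frac{z_j}{z_i}-1\Big),\qquad H(z)=H(z,\mathbf 1).$$

The function $H$ is convex in $\log z$. For $|x|<K$ we have $Lf_z(x)=H(z,b(x))f_z(x)$, where $b_i(x)=\mathbf 1_{x_i>0}$.

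The *$z$-tilt* is the Jackson network with rates $r_{ij}z_j/z_i$, and a tilde refers to it. For $K=\infty$, its likelihood ratio up to a stopping time $\sigma$, on $\{\sigma<\infty\}$, is

$$\frac{f_z(X_\sigma)}{f_z(X_0)}\exp\Big(-\int_0^\sigma H(z,b(X_t))\,dt\Big). \tag{6}$$

The *charge* of $z$ is the vector $c$ with $c_i=z_i-\sum_{j\ge0}P_{ij}z_j$. Equivalently, $z=\mathbf 1+Gc$. Since $\lambda G=a$,

$$H(z,b)=\sum_kc_k\Big(a_k-\frac{b_k\mu_k}{z_k}\Big). \tag{7}$$

The vector $z^i(\theta)$ has charge $(\zeta_i-1)e_i/G_{ii}$. By (2) and (7),

$$H(z^i(\theta),b)\ge-\theta,\quad\text{with equality if }b_i=1. \tag{8}$$

**Lemma 7** *For $0\le\theta\le\gamma$ and all $i,k$,*

$$z^i_k(\theta)\le1+\sqrt{\theta/\gamma_k}\,(\rho_k^{-1/2}-1)\le\rho_k^{-1/2}.$$

*In particular $B_\theta\le I/2$.*

**Proof** Let $\bar a_i=a_i/G_{ii}=\sum_l\lambda_lh_{li}$. Since $\mu_i\ge a_i\zeta_i^2$, equation (2) gives $(\zeta_i-1)^2\le\theta/\bar a_i$. Since $h_{li}\ge h_{lk}h_{ki}$, we have $\bar a_i\ge\bar a_kh_{ki}$. Hence

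$$(z^i_k-1)^2\le h_{ki}^2\,\theta/\bar a_i\le\theta/\bar a_k.$$

To finish, use $\gamma_k=\bar a_k(\rho_k^{-1/2}-1)^2$. ■

**Lemma 8** *Let $0<\theta\le\gamma$. Suppose that $z$ has nonnegative charge, that $z\le\rho^{-1/2}$, and that $H(z)>-\theta$. Then all loads of the $z$-tilt are less than $1$, and $\langle\log z,x\rangle<B_\theta(x)$ for every nonzero $x\in\mathbb R^d_+$.*

**Proof** Let $c$ be the charge, and put $y(t)=\mathbf 1+tGc$ for $t\in[0,1]$. By (7),

$$\frac{d}{dt}H(y(t))=\sum_kc_k\Big(a_k-\frac{\mu_k}{y_k(t)^2}\Big)\le0.$$

As $c\ge0$, it follows that $H(y(t),b)\ge H(y(t))\ge H(z)>-\theta$ for all $b\in[0,1]^d$.

The gradient of $\alpha\mapsto H(e^\alpha,b)$ at $\log y(t)$ is

$$g_t(b)=\tilde\lambda-(b\tilde\mu)(\mathrm{Id}-\tilde P),$$

where the tildes refer to the $y(t)$-tilt. If $b\in[0,1]^d$ and $b_k=1$, convexity and (8) give

$$\big\langle g_t(b),\ \log z^k(\theta)-\log y(t)\big\rangle\le-\theta-H(y(t),b)<0. \tag{9}$$

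The load vector $\tilde\rho(t)$ of the $y(t)$-tilt is continuous in $t$, equals $\rho$ at $t=0$, and satisfies $g_t(\tilde\rho(t))=0$. By (9), its largest coordinate never equals $1$. So that coordinate is still less than $1$ at $t=1$.

Now take $t=1$ and $b_k=((\tilde\lambda+sx)\tilde G)_k/\tilde\mu_k$, so that $g_1(b)=-sx$. The largest coordinate of $b$ is less than $1$ at $s=0$ and tends to infinity with $s$. Choose $s>0$ at which it equals $1$, and let $k$ attain it. Then (9) reads $\langle\log z,x\rangle<\langle\log z^k(\theta),x\rangle$. ■

For a set $S$ of nodes, call $z\ge\mathbf 1$ *$S$-harmonic* if its charge vanishes outside $S$. By (7), such a vector satisfies $H(z,b)=H(z)$ whenever $b=1$ on $S$. Any values $y_k\ge1$ on $S$ have a unique $S$-harmonic extension. Its $j$-th coordinate is the expected value of $y$ at the first point of $S\cup\{0\}$ visited by a job started at $j$, with $y_0=1$.

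We say that a Lipschitz function $W$ has *drift at most $-\kappa$* on $O\subset\mathbb R_+^d$ if there are vectors $z(x)\ge\mathbf 1$, $x\in O$, such that:

- **(D1)** $H(z(x),b)\le-\kappa$ for all $b\in[0,1]^d$ equal to $1$ on the support of $x$;
- **(D2)** along each absolutely continuous path $\xi$ in $O$, we have $\frac d{dt}W(\xi)=\langle\log z(\xi),\dot\xi\rangle$ almost everywhere.

**Lemma 9** *For $0<\theta\le\gamma$, the function $B_\theta$ has drift at most $-\theta$ on $\mathbb R^d_+\setminus\{0\}$. One can take for $z(x)$ the $S$-harmonic vector equal to $z^i(\theta)$ on $S$, where $S$ is the support of $x$ and $i$ attains the maximum in (3).*

**Proof** Write $z=z(x)$. Since $z^i$ has nonnegative charge, it is superharmonic for the routing chain. Optional stopping and Lemma 7 give $z\le z^i\le\rho^{-1/2}$. For $k\in S$, the charge of $z$ is

$$z^i_k-\sum_{j\ge0}P_{kj}z_j\ \ge\ z^i_k-\sum_{j\ge0}P_{kj}z^i_j\ \ge\ 0.$$

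Because $\langle\log z,x\rangle=B_\theta(x)$, Lemma 8 forces $H(z)\le-\theta$. This proves (D1).

A nonnegative function has derivative zero at any interior time where it vanishes and is differentiable. Apply this to the coordinates of $\xi$ and to the functions $B_\theta(\xi)-\langle\log z^i,\xi\rangle$. At almost every time, $\dot\xi$ is supported in $S$, and $\frac d{dt}B_\theta(\xi)=\langle\log z^i,\dot\xi\rangle$ for every maximiser $i$. This proves (D2). ■

**Lemma 10** *Let $z\le\rho^{-1}$ be $S$-harmonic for the network, and let $z'$ be $S$-harmonic for the reversed network. Suppose that $H(z)\le-\theta$ and $H^*(z')\le-\theta$. Let $w$ be $S$-harmonic for the reversed network, with $w_k=1/(\rho_kz_k)$ on $S$. If $w\ne z'$, then for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that*

$$H^*\big((z')^{1-\varepsilon}w^\varepsilon,b\big)\le-\theta-\eta$$

*for all $b\in[0,1]^d$ equal to $1$ on $S$.*

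**Proof** Let $c$ and $c^*$ be the charges of $z$ and $w$ in their respective networks. Both are supported in $S$, where $\mu_k/w_k=a_kz_k$ and $\mu_k/z_k=a_kw_k$. By (7),

$$H^*(w)=-\sum_{k,l}c_k^*a_kG_{kl}c_l=-\sum_{k,l}c_la_lG^*_{lk}c^*_k=H(z)\le-\theta.$$

Convexity, applied to each term of $H^*$, gives the claim with $\eta=0$. It gives some $\eta>0$, independent of $b$, provided that $w_j/w_k\ne z'_j/z'_k$ for some $k\in S$ and $j\ge0$ with $P^*_{kj}>0$.

Suppose there is no such pair. Then $w/z'$ is harmonic on $S$ for the routing chain of the $z'$-tilt of the reversed network. It is also harmonic outside $S$, because both charges vanish there. This chain is absorbed at $0$, where $w/z'=1$. So $w=z'$, a contradiction. ■

## Appendix B. Exponential moments

**Lemma 11** *Let $W$ be Lipschitz and positively homogeneous on $\mathbb R_+^d$, and let $R,\kappa>0$. There is $s>0$ with the following property. If $W$ has drift at most $-\kappa$ on $O=\{y\in\mathbb R_+^d:|y-\bar x|\le2R\}$, and $x_n/n\to\bar x$, then for any capacities $K_n\in[|x_n|,\infty]$,*

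$$\mathbb E_{x_n}e^{W(X_{ns})-W(x_n)}\le e^{-\kappa sn+o(n)}.$$

*If the expectation is restricted to the event that a given node $j$ is never empty, (D1) is needed only for $b$ with $b_j=1$.*

**Proof** Use the representation

$$X_t=x_n+\sum_{i,j}(e_j-e_i)N_{ij}(\beta_i(t)).$$

Here the $N_{ij}$ are independent Poisson processes with rates $r_{ij}>0$. The time $\beta_i(t)$ is the busy time of node $i$ up to $t$, and $\beta_0(t)$ is the time spent below capacity.

Let $N=\sum N_{ij}(ns)$ and $F_n=(W(X_{ns})-W(x_n))/n$. Then $n|F_n|\le CN$ for a constant $C$. Choose $s$ small enough that

$$\mathbb E[e^{CN};N>Rn]\le\exp\big(n\Lambda s(e^{C+1}-1)-Rn\big)\le e^{-\kappa sn}.$$

It remains to treat the event $\{N\le Rn\}$, on which $F_n$ is bounded.

We use Mogulskii's theorem for Poisson processes (Dembo and Zeitouni, 1998, Theorem 5.1.2 and Exercise 5.2.12). Let $\ell(u)=u\log u-u+1$. For absolutely continuous nondecreasing paths $\omega$ started at $0$, let

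$$\mathcal J(\omega)=\sum_{i,j}\int_0^sr_{ij}\,\ell(\dot\omega_{ij}/r_{ij})\,dt.$$

The theorem states that $\Phi_m=\{\mathcal J\le m\}$ is compact in the uniform norm, and that $\omega^n=(N_{ij}(n\cdot)/n)$ satisfies, for each $\delta'>0$,

$$\mathbb P\big(\mathrm{dist}(\omega^n,\Phi_m)\ge\delta'\big)\le e^{-nm+o(n)}.$$

Fix $m\ge0$ and $\delta>0$. We claim that, for some $\delta'>0$ and all large $n$,

$$N\le Rn\ \text{ and }\ \mathrm{dist}(\omega^n,\Phi_m)<\delta'\quad\Longrightarrow\quad F_n\le m-\kappa s+\delta. \tag{10}$$

Otherwise there is a sequence of realisations violating (10) along which $\omega^n\to\omega\in\Phi_m$. By the Arzelà-Ascoli theorem we may assume that $\beta_i(n\cdot)/n\to\bar\beta_i$ uniformly. Then $X_{n\cdot}/n$ converges uniformly to the absolutely continuous path

$$\xi=\bar x+\sum_{i,j}(e_j-e_i)\,\omega_{ij}\circ\bar\beta_i,$$

which stays in $O$. The derivatives $b_i=\dot{\bar\beta}_i$ lie in $[0,1]$, and $b_i=1$ wherever $\xi_i>0$. In the restricted case, $b_j=1$ throughout.

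Put $u_{ij}=\dot\omega_{ij}(\bar\beta_i)/r_{ij}$ and $z=z(\xi)$. By (D2) and the inequality $u\alpha\le\ell(u)+e^\alpha-1$, almost everywhere,

$$\frac d{dt}W(\xi)=\sum_{i,j}b_ir_{ij}u_{ij}\log\frac{z_j}{z_i}\le\sum_{i,j}b_ir_{ij}\ell(u_{ij})+H(z,b).$$

In the last term we raised $b_0$ to $1$, which is allowed because $z\ge\mathbf 1$. Integrate, change variables by $\bar\beta_i$, and use (D1). This gives $\lim F_n\le\mathcal J(\omega)-\kappa s\le m-\kappa s$, a contradiction. So (10) holds.

It follows that $\mathbb P(F_n>m-\kappa s+\delta,\ N\le Rn)\le e^{-nm+o(n)}$. Summing over the finitely many relevant $m\in\delta\mathbb N$ gives

$$\mathbb E[e^{nF_n};N\le Rn]\le e^{n(2\delta-\kappa s)+o(n)}.$$

Now let $\delta\to0$. ■

**Lemma 12** *Let $K=\infty$ and $0<\theta'<\theta\le\gamma$. There is $M$ such that the hitting time $T_M$ of $\{|x|<M\}$ satisfies $\mathbb E_xe^{\theta'T_M}\le e^{B_\theta(x)}$ for all $x$.*

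**Proof** Apply Lemmas 9 and 11 with $W=B_\theta$, $R=1/4$, $|\bar x|=1$ and $n=|x_n|$. By compactness of $\{|\bar x|=1\}$, there is $M\ge1$ such that

$$\mathbb E_xe^{B_\theta(X_{s|x|})}\le e^{B_\theta(x)-\theta's|x|}\qquad\text{for }|x|\ge M.$$

Let $t_0=0$ and $t_{k+1}=t_k+s|X_{t_k}|$. Then $e^{\theta't_k+B_\theta(X_{t_k})}$, stopped at the first $k$ with $|X_{t_k}|<M$, is a supermartingale. Before stopping, the increments of $t_k$ are at least $sM$. The claim follows from $B_\theta\ge0$ and monotone convergence. ■

We will use two standard comparisons. Drive all networks by the same Poisson clocks, ignoring services at empty nodes.

- **(C1)** For $K=\infty$, the order $X_t\le Y_t$ is preserved, and $|Y_t-X_t|$ is then nonincreasing. A network with finite capacity stays below the network with $K=\infty$ started from the same state.
- **(C2)** A stable network started empty holds at most $\sqrt K$ jobs throughout $[0,K^3]$, with probability tending to $1$ as $K\to\infty$.

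The first is checked jump by jump. For the second, compare with the stationary network, whose population has an exponential tail. The expected number of arrivals in $[0,K^3]$ that find at least $\sqrt K-1$ jobs tends to zero.

**Lemma 13** *Let $0<\theta'<\gamma$, $0<\varepsilon<1/4$ and $m=\lceil\varepsilon K\rceil$. Let $\sigma$ be the hitting time of $\{|x|=m\}$ in the network of capacity $K$. For large $K$ and all $x$ with $m<|x|\le(1-\varepsilon)K$,*

$$\mathbb E_xe^{\theta'\sigma}\ge\tfrac12e^{B_{\theta'}(x)-C_0m},\qquad C_0=\max_k\log\rho_k^{-1/2}.$$

**Proof** Fix $i$ and let $z=z^i(\theta')$. By Lemmas 7 and 8, the latter with $\theta=\gamma$, the $z$-tilt is stable. Let $\sigma_K$ be the hitting time of $\mathcal C$, before which the capacity has no effect. By (6) and (8),

$$\tilde{\mathbb P}_x(\sigma<\sigma_K)\le\frac{e^{C_0m}}{f_z(x)}\,\mathbb E_xe^{\theta'\sigma}.$$

Consider the tilt with infinite capacity. Lemma 12 and Jensen's inequality give $\tilde{\mathbb E}_x\sigma=O(K)$, so $\sigma\le K^3$ with probability tending to $1$. By (C1) and (C2), with probability tending to $1$ we also have $|X_t|\le|x|+\sqrt K<K$ on $[0,K^3]$. Both estimates are uniform in $x$. Hence the left side is at least $1/2$ for large $K$, and it remains to maximise over $i$. ■

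## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 3**

*Step 1: lower bounds on $\theta_K$.* Suppose that $\mathbb E_xe^{\theta'T}<\infty$ for all $x$ in the network of infinite capacity. By (C1), $\mathbb E_\nu e^{\theta'T}<\infty$ at capacity $K$, and so $\theta_K>\theta'$.

The emptying time of a stable Jackson network has a finite exponential moment of some fixed order from every state (Fayolle et al., 1993). Hence $\liminf\theta_K>0$. If $J\to\infty$, Lemma 12 gives $\liminf\theta_K\ge\gamma$.

*Step 2: compactness.* The equation $\nu L=-\theta_K\nu$ gives $\theta_K\le\Lambda$, and $\nu(y)L(y,x)\le\Lambda\nu(x)$ for distinct $x,y\in\mathcal A^c$.

If $x$ and $x+e_k$ lie in $\mathcal A^c$, each can be reached from the other in at most $d$ jumps within $\mathcal A^c$, by routing one extra job in or out. Any $x,y\in\mathcal A^c$ are joined within $\mathcal A^c$ by $|x-y|$ such additions and removals. So $\mathcal A^c$ is irreducible, and $\log\nu$ is Lipschitz uniformly in $K$.

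Extend $v_K(x/K)=-K^{-1}\log\nu(x)$ to $\Delta=\{x\in\mathbb R_+^d:|x|\le1\}$, keeping its Lipschitz constant. We have $(K+1)^{-d}\le\max\nu\le1$, and $\mathcal A^c/K$ becomes dense in $\Delta$. Every subsequence therefore has a further subsequence along which

$$\theta_K\to\theta>0,\qquad v_K\to v\ \text{ uniformly},\qquad\min_\Delta v=0.$$

Set $u=I-v$, so that $\log\varphi(x)=Ku(x/K)+o(K)$ uniformly. Since $B^*_\theta$ is continuous in $\theta$, it suffices to prove that $\theta\le\gamma$ and $u=B^*_\theta$. Write $\bar\theta=\min(\theta,\gamma)$.

*Step 3: a lower bound on $v$.* Let $0<\theta'<\bar\theta$ and $\theta'\le\theta''<\theta$, and take $\sigma$ as in Lemma 13. For large $K$ we have $\sigma\le T$, so Jensen's inequality gives

$$\nu(x)\big(\mathbb E_xe^{\theta'\sigma}\big)^{\theta''/\theta'}\le\mathbb E_\nu e^{\theta''T}=\frac{\theta_K}{\theta_K-\theta''}=O(1).$$

By Lemma 13, $v(x)\ge(\theta''/\theta')(B_{\theta'}(x)-C_0\varepsilon)$ for $\varepsilon<|x|<1-\varepsilon$. Let $\varepsilon\downarrow0$, $\theta''\uparrow\theta$ and $\theta'\uparrow\bar\theta$. By continuity,

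$$v\ge(\theta/\bar\theta)B_{\bar\theta}\quad\text{on }\Delta. \tag{11}$$

The right side is positive away from $0$. Hence $v(0)=u(0)=0$.

*Step 4: a lower bound on $u$.* By Proposition 1 and Fatou's lemma,

$$\varphi(x)\ge\mathbb E^*_x[e^{\theta_K\sigma}]\,\min_{|y|=m}\varphi(y).$$

Apply Lemma 13 to the reversed network and take the same limits. Since $u(0)=0$, this gives

$$u\ge B^*_{\bar\theta}\quad\text{on }\Delta. \tag{12}$$

Suppose that $\theta>\gamma$, and let $i$ be a slowest node. By Lemma 7, $B_\gamma(e_i)=B^*_\gamma(e_i)=I(e_i)/2$. Adding (11) and (12) at $e_i$ gives $I(e_i)\ge(1+\theta/\gamma)I(e_i)/2$, which is false. Thus $\theta\le\gamma$.

*Step 5: the upper bound on $u$.* Let $D=I-B_\theta-B^*_\theta$, which is nonnegative by Lemma 7. For $\varepsilon\in(0,1)$, put

$$W=B^*_\theta+\varepsilon D=(1-\varepsilon)B^*_\theta+\varepsilon(I-B_\theta).$$

We first show that, for the reversed network, $W$ has drift at most $-\theta-\eta$ on $\{D>0\}$ for some $\eta>0$. Given $x$ in this set, let $S$ be its support. Let $z$ and $z'$ be the vectors of Lemma 9 for the two networks, and let $w$ be as in Lemma 10. Then

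$$\langle\log w-\log z',x\rangle=D(x)>0,$$

so $w\ne z'$. Lemma 10 gives (D1) for the vector $(z')^{1-\varepsilon}w^\varepsilon$. Only finitely many triples $(S,z,z')$ occur, so $\eta$ can be chosen independently of $x$. Property (D2) follows from Lemma 9, because $\dot\xi$ is supported in $S$ almost everywhere.

Let $\bar x$ maximise $u-W$ on $\Delta$, with maximum $m_0$. Suppose that $D(\bar x)>0$. Choose $R$ so that $D>0$ within distance $2R$ of $\bar x$, and choose $x_K\in\mathcal A^c$ with $x_K/K\to\bar x$. Proposition 1 and Lemma 11 give

$$\begin{aligned}\varphi(x_K)&=e^{\theta_KKs}\,\mathbb E^*_{x_K}[\varphi(X_{Ks});\,Ks<T]\\&\le e^{K(\theta s+m_0)+o(K)}\,\mathbb E^*_{x_K}[e^{W(X_{Ks})};\,Ks<T]\\&\le e^{K(m_0+W(\bar x)-\eta s)+o(K)}.\end{aligned} \tag{13}$$

This says that $u(\bar x)\le u(\bar x)-\eta s$, a contradiction. So $D(\bar x)=0$.

By (11), $u\le B^*_\theta+D$, and therefore $m_0\le0$. Thus $u\le B^*_\theta+\varepsilon D$ on $\Delta$. Letting $\varepsilon\downarrow0$ and using (12) gives $u=B^*_\theta$. ■

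**Proof of Theorem 2** For (i), fix $J$. By Theorem 3(i), $\theta_K<\theta$ for some finite $K$. At that capacity $\mathbb E_\nu e^{\theta T}=\infty$, so $\mathbb E_xe^{\theta T}=\infty$ for some $x$. By (C1) the same holds at infinite capacity. Irreducibility extends it to every $x\notin\mathcal A$.

For (ii), Lemma 12 gives finiteness for large $J$. Let $\theta<\theta''\le\gamma$, and take $M$ from Lemma 12 for this pair. The strong Markov property gives

$$\mathbb E_xe^{\theta T}\le e^{B_{\theta''}(x)}\max_{|y|<M}\mathbb E_ye^{\theta T}.$$

Letting $|x|\to\infty$ and then $\theta''\downarrow\theta$ proves the upper bound. The lower bound follows from (C1) and Lemma 13, with $K=2|x|$ and $\varepsilon$ arbitrarily small. ■

## Appendix D. Proof of Theorem 5

Let $\zeta=\rho_j^{-1/2}$. Let $z$ and $z^*$ be the vectors $z^j(\gamma_j)$ of the network and of its reversal. Their coordinates lie in $[1,\zeta]$. They have the same charge $c$, which is supported at $j$, and $z_j=z_j^*=\zeta$.

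Step 2 of Appendix C still applies, since two states $x,y\in\mathcal A^c$ can be joined through $x\wedge y$. Take subsequential limits $\theta$, $v$ and $u=I-v$ as there. On $\mathcal A^c$, equation (8) gives $Lf_z\le-\gamma_jf_z$. As $f_z\ge1$, we get $\mathbb P_x(T>t)\le f_z(x)e^{-\gamma_jt}$, and hence $\theta_K\ge\gamma_j$.

*Step 1: the tilted loads.* Consider the $z^*$-tilt of the reversed network, with node $k$ busy for a fraction $\rho_kz_kz_k^*$ of the time. The flow into $k$ is then $a_kz^*_k(z_k-c_k)$, and the flow out is $a_kz_k(z^*_k-c_k)$. These are equal, so the loads of the tilt are

$$\tilde\rho_k=\rho_kz_kz^*_k.$$

Thus $\tilde\rho_j=1$, and $\tilde\rho_k\le\rho_k/\rho_j<1$ for $k\ne j$.

*Step 2: along the axis.* Fix $0<s_-<s<s_+<1$ and start this tilt from $\lfloor sK\rfloor e_j$. Let $\sigma$ be the first time at which $x_j\notin(s_-K,s_+K)$ or the other nodes hold more than $\sqrt K$ jobs. For large $K$, neither $\mathcal A$ nor $\mathcal C$ is reached by time $\sigma$.

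The function $Y(x)=\sum_kx_k\tilde h_{kj}$ satisfies $x_j\le Y(x)\le|x|$. Before $\sigma$,

$$\tilde LY=(\tilde a_j-\tilde\mu_j)/\tilde G_{jj}=0.$$

So $Y(X_{t\wedge\sigma})$ is a martingale bounded by $K$. Its predictable quadratic variation grows at rate at least $\sum_k\tilde\lambda_k\tilde h_{kj}^2>0$, which gives $\tilde{\mathbb E}\sigma=O(K^2)$.

While node $j$ is busy, the other nodes form a Jackson network with loads $\tilde\rho_k<1$. By (C2), with probability tending to $1$, the time $\sigma$ is an exit of $x_j$ from its interval. By optional stopping, each of the two exits has a positive limiting probability. Since the rates are bounded, there is $c_1>0$ such that the probability of exiting at $s_\pm K$ before time $c_1|s-s_\pm|K$ tends to zero.

Proposition 1, (6) and (8) give

$$\frac{\varphi(X_0)}{f_{z^*}(X_0)}\ge\tilde{\mathbb E}\Big[e^{(\theta_K-\gamma_j)\sigma}\frac{\varphi(X_\sigma)}{f_{z^*}(X_\sigma)}\Big].$$

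Therefore $\chi(s)=u(se_j)-s\log\zeta$ satisfies

$$\chi(s)\ge\chi(s')+c_1(\theta-\gamma_j)|s-s'|\qquad\text{for all }s,s'\in(0,1).$$

Exchanging $s$ and $s'$ shows that $\theta=\gamma_j$ and that $\chi$ is a constant $\chi_0$. By continuity, $\chi_0=u(0)=-v(0)\le0$.

*Step 3: off the axis.* For $\varepsilon\in(0,1)$, put

$$D(x)=\sum_kx_k\log(1/\tilde\rho_k),\qquad W(x)=\langle\log z^*,x\rangle+\varepsilon D(x).$$

The function $D$ vanishes exactly on the $j$-th axis. For $x$ off this axis, let $S$ consist of $j$ and the support of $x$. Both $z$ and $z^*$ are $S$-harmonic, and the vector $w$ of Lemma 10 satisfies $\langle\log w-\log z^*,x\rangle=D(x)>0$. That lemma gives (D1) for $W$ with $\kappa=\gamma_j+\eta$, restricted to $b_j=1$. Property (D2) holds as in Appendix C.

Node $j$ is never empty before $T$, so the restricted form of Lemma 11 applies. Estimate (13) then shows that the maximum of $u-W$ is attained on the axis, and so equals $\chi_0$.

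At a point where $v=0$ we have $u-W=I-W\ge0$. Hence $\chi_0\ge0$, and so $\chi_0=0$. Letting $\varepsilon\downarrow0$, we obtain

$$u(e_j)=\log\zeta,\qquad u(x)\le\langle\log z^*,x\rangle\le|x|\log\zeta.$$

These relations hold for every subsequential limit, which proves both estimates of the theorem. Summing over $\mathcal C$ gives the last assertion. ■
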